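# PEAK Has Power One: A Short Proof via Reciprocal Capital

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main guarantee for PEAK, the sequential test of Cho, Gan and Kallus (2024) for means of bounded data streams: a false hypothesis is rejected in finite time with probability one. The proof applies the AM–GM inequality to the reciprocal of the capital. This produces a fraction whose numerator and denominator differ in one term, and the tuning condition $c>1/4$ makes it smaller than one. The argument (1) is deterministic, needing only that the sample mean converges, and (2) covers every $c>1/4$, any number of adaptively sampled streams, and dependent observations with constant conditional means. It also shows that composite hypotheses separated from the truth are rejected in finite time.

## 1. Introduction

An analyst monitoring an adaptive experiment needs two assurances: a true hypothesis should rarely be rejected, however often it is tested, and a false one should eventually be rejected. For tests based on betting (Waudby-Smith and Ramdas, 2024), the first follows from Ville's inequality. The second, called *power one*, depends on how the bets are sized.

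The PEAK test of Cho et al. (2024) bets the difference between the running mean and the hypothesized mean, divided by a constant $c$. Their main result is that this test has power one (their Theorem 2 for one stream, and Theorem 4 for several). A proof at full strength has to meet three requirements:

- **(a)** It covers every $c>1/4$, including the recommended value $c=0.26$, at which one bet can lose almost all of the capital.
- **(b)** It covers all distributions on $[0,1]$ and all false means, including boundary values.
- **(c)** It allows adaptive sampling, and assumes only that each stream has a constant conditional mean.

The familiar short argument for bets of this form (Kumon and Takemura, 2008) uses a quadratic lower bound on the logarithm, and does not meet (a). The proof of Cho et al. meets (a) and (b) by analyzing the expected logarithmic growth and then perturbing the bet. They assert the generality in (c) in a footnote, but write their proof for i.i.d. streams.

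**Contributions.** (1) We replace both the growth-rate analysis and the perturbation argument with one chain of inequalities about sequences of numbers, Equation (4) below. It involves no logarithms, derivatives, expectations or case distinctions. (2) We deduce both power theorems, meeting (a)–(c), from the strong law for the sample mean alone. An explicit exponential rate and a guarantee for composite hypotheses follow as by-products.

**Outline.** Section 2 describes the model and the earlier arguments. Section 3 treats one stream, and Section 4 treats several. The appendix contains complete proofs, with the main argument in Appendix A.2. Theorems 1–4 are due to Cho et al. and keep their numbering. We include the routine Theorems 1 and 3 for completeness.

## 2. Problem Formulation and Related Work

There are $W$ streams, or arms, indexed by $a\in[W]=\{1,\dots,W\}$. At time $t$, an arm $A_t$ is chosen, possibly at random and depending on the past, and an outcome $X_t\in[0,1]$ is observed. Let $\mathcal F_t=\sigma((A_i,X_i)_{i\le t})$. Our only distributional assumption is that, for some $\mu\in[0,1]^W$,

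$$\mathbb E[X_t\mid \mathcal F_{t-1},A_t]=\mu_{A_t}\qquad\text{for all } t\ge1. \tag{1}$$

We write $\mathcal P(\mu)$ for the set of laws satisfying (1). It includes every model in which arm $a$ produces independent draws from a fixed distribution with mean $\mu_a$. Throughout, $\alpha\in(0,1)$ is the level of the test.

### 2.1. Power in the Testing-by-Betting Framework

A bettor testing the mean $m$ of one stream accumulates capital $\prod_{i\le t}(1+\lambda_i(X_i-m))$, where $\lambda_i$ is chosen before $X_i$ is seen.

**The original proof.** Cho et al. (2024, Appendices A.2, A.3 and A.7) argue in five stages:

1. They differentiate the Bernoulli growth rate in $m$, and factor the derivative to show that the rate is positive.
2. They extend positivity to other distributions by randomized rounding and Jensen's inequality.
3. They split the log-capital by the sign of $X_i-m$, and perturb the bet in opposite directions on the two parts.
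4. They apply the strong law once to obtain a random burn-in time, and again to the perturbed process.
5. They pass to several streams with a lemma on convergence along random indices.

This is the only earlier proof we know that covers PEAK for all $c>1/4$. We use none of its lemmas.

**Other arguments.** Kumon and Takemura (2008) analyze the same running-mean bet pathwise, in a range corresponding to $c\ge2$. They use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Even where this bound is valid, for i.i.d. data it certifies only the rate $\lambda^2(c-\mathbb E(X-m)^2)$, where $\lambda=(\mu-m)/c$. That rate is negative for $c=0.26$, $m=0.3$ and a fair coin.

Wang et al. (2026) list the closely related Krichevsky–Trofimov bettor among the power-one strategies, and remark that it grows exponentially when the divisor is $2$. Their own subject is behavior under the null. Cho et al. (2025) bound the expected growth of a truncated bet with divisor $m(1-m)$. Regret bounds give exponential growth for strategies that compete with the best constant bet (Orabona and Pál, 2016; Orabona and Jun, 2024; Sandoval et al., 2026), which PEAK in general does not.

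### 2.2. Origins of the Ingredients

Our ingredients are classical. Bounding a convex function on $[0,1]$ by its chord is the device used by Hoeffding (1963). Its logarithmic form is standard in coin betting (Orabona and Pál, 2016; Orabona and Jun, 2024) and is the content of stage 2 above. Showing that a payoff is favorable by bounding the mean of its *reciprocal* is an idea from log-optimal investment (Bell and Cover, 1980), and it underlies the numeraire $e$-variable of Larsson et al. (2025). Our contribution is to combine these ideas along a single path, where the resulting bound for PEAK can be compared with one by inspection.

## 3. Power for a Single Stream of Data

Let $W=1$ and $m\in\mathbb R$. Write $\hat\mu_t=\frac1t\sum_{i\le t}X_i$, and set $\hat\mu_0=m$, so that nothing is staked on the first observation.

**Definition 1 (Single-Stream Capital; Cho et al., 2024).** For $c\ge1/4$, the capital and the associated test are

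$$K_t(m)=\prod_{i=1}^t\left(1+\frac{(\hat\mu_{i-1}-m)(X_i-m)}{c}\right),\qquad T_t(m,\alpha)=\mathbf 1\Big[\max_{1\le i\le t}K_i(m)\ge1/\alpha\Big].$$

The first factor equals one. The others are controlled by the inequality $yz\ge-(y-z)^2/4$, which gives

$$1+\frac{(p-m)(x-m)}{c}\ \ge\ 1-\frac1{4c}\qquad\text{for all }p,x\in[0,1]. \tag{2}$$

In particular the capital is nonnegative, which leads to error control (proof in Appendix A.1).

**Theorem 1 (Type-I Error).** *If $c\ge1/4$ and $m=\mu$, then $P(\exists t:T_t(m,\alpha)=1)\le\alpha$ for every $P\in\mathcal P(\mu)$.*

The main result concerns false hypotheses (proof in Appendix A.3).

**Theorem 2 (Power One).** *Let $c>1/4$ and $m\ne\mu$. Then (i) $K_t(m)\to\infty$ almost surely under every $P\in\mathcal P(\mu)$, and (ii)*

$$\inf_{P\in\mathcal P(\mu)}P(\exists t<\infty:T_t(m,\alpha)=1)=1.$$

As Cho et al. observe, $c=1/4$ must be excluded: with $m=1/2$, the outcomes $X_1=1$ and $X_2=0$ would wipe out the capital.

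### 3.1. A Pathwise Growth Rate

Theorem 2 rests on the following deterministic statement (proof in Appendix A.2).

**Lemma 1 (Reciprocal Capital).** *Let $c>1/4$, and let $X_1,X_2,\dots$ be any numbers in $[0,1]$ with $\hat\mu_t\to\mu\ne m$. Put $\lambda=(\mu-m)/c$. Then*

$$\limsup_{t\to\infty}K_t(m)^{-1/t}\ \le\ \rho:=\frac{1+\lambda(1-2m)-\lambda^2c}{1+\lambda(1-2m)-\lambda^2m(1-m)}\ <\ 1. \tag{3}$$

*In particular, $K_t(m)\to\infty$ exponentially fast.*

Equation (3) explains the role of $c$. For $0<m<1$, the log-optimal bet on a coin with bias $\mu$ is $(\mu-m)/(m(1-m))$. Since $c>1/4\ge m(1-m)$, PEAK eventually bets in the same direction but less aggressively. The same inequality makes the numerator of $\rho$ smaller than its denominator.

## 4. Power in the Multi-Stream Setting

Let $N_t(a)$ count the pulls of arm $a$ up to time $t$. Let $\hat\mu_t(a)$ be the mean of their outcomes, with $\hat\mu_t(a)=m_a$ while $N_t(a)=0$.

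**Definition 2 (Averaged Capital; Cho et al., 2024).** For $m\in[0,1]^W$, set

$$K_t^a(m_a)=\prod_{i\le t:\,A_i=a}\left(1+\frac{(\hat\mu_{i-1}(a)-m_a)(X_i-m_a)}{c}\right),\qquad E_t(m)=\frac1W\sum_{a\in[W]}K_t^a(m_a).$$

The PEAK test is $T_t(m,\alpha)=\mathbf 1[\max_{1\le i\le t}E_i(m)\ge1/\alpha]$.

### 4.1. Guarantees for the Averaged Capital

Both single-stream guarantees carry over (proofs in Appendices B.1 and B.2).

**Theorem 3 (Type-I Error for Multiple Streams).** *If $c\ge1/4$ and $m=\mu$, then $P(\exists t:T_t(m,\alpha)=1)\le\alpha$ for every $P\in\mathcal P(\mu)$, whatever the sampling scheme.*

**Theorem 4 (Power One for Multiple Streams).** *Let $c>1/4$, $m\ne\mu$ and $P\in\mathcal P(\mu)$. Suppose that, almost surely, some arm $a$ with $m_a\ne\mu_a$ is pulled infinitely often. Then $E_t(m)\to\infty$ almost surely, and $P(\exists t<\infty:T_t(m,\alpha)=1)=1$.*

The arm in Theorem 4 may depend on the realized data. This causes no extra work, because Lemma 1 applies to one path at a time.

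### 4.2. Rejecting Composite Hypotheses

The convergence behind Lemma 1 is uniform over $m\in[0,1]$. This gives an extension, which is not needed for Theorems 1–4 (proof in Appendix B.3).

**Proposition 1 (Power One for Regions).** *Let $c>1/4$ and $P\in\mathcal P(\mu)$, and suppose that almost surely every arm is pulled infinitely often. If $R\subseteq[0,1]^W$ is nonempty and its closure excludes $\mu$, then $\inf_{m\in R}E_t(m)\to\infty$ almost surely. Hence all points of $R$ are rejected by a common finite time.*

For example, the best-arm region $\{m:m_a\ge m_b\text{ for all }b\}$ is rejected whenever $\mu_a<\max_b\mu_b$.

**Remark 1.** We do not use the convexity of $m\mapsto K_t(m)$ asserted in Proposition 1 of Cho et al., because it can fail. For the data $0,0,0,0,0,1$, we have $c^5K_6(m)=(c+m^2)^4(c-m(1-m))$. With $c=0.26$, the values at $m=0.2,\,0.3,\,0.4$ are approximately $8.10,\,7.50,\,6.22$ times $10^{-4}$, and the middle value exceeds the average of the other two. Their power theorems do not depend on that assertion.

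## 5. Conclusions and Future Directions

PEAK's capital grows exponentially along every sequence whose mean converges to a value other than the hypothesized one. Two elementary inequalities show this, and the strong law then gives power one.

The exponent $-\log\rho$ is only a lower bound. It does not replace the exact growth rate that Cho et al. study for i.i.d. data. A natural next step is to combine Equation (4) with time-uniform bounds on the sample mean, in order to bound the stopping times of specific bandit algorithms.

## Appendix

We use two standard facts from probability, the first for type-I error and the second for power.

**Lemma 2 (Ville, 1939).** *A nonnegative martingale with $L_0=1$ satisfies $P(\exists t:L_t\ge1/\alpha)\le\alpha$.*

**Lemma 3 (Strong Law).** *Under (1), almost surely, $\hat\mu_t(a)\to\mu_a$ for every arm $a$ that is pulled infinitely often.*

For one i.i.d. stream this is Kolmogorov's strong law. We recall the textbook proof of the general case (see Williams, 1991, Chapter 12).

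*Proof.* By (1), $S_t=\sum_{i\le t:\,A_i=a}(X_i-\mu_a)/N_i(a)$ is a martingale. Its increments are orthogonal, so $\mathbb E S_t^2\le\sum_{n\ge1}n^{-2}$. Being bounded in $L^2$, it converges almost surely. Kronecker's lemma says that if $\sum_n y_n/n$ converges, then $\frac1n\sum_{k\le n}y_k\to0$. Apply it to the successive centered outcomes of arm $a$. ∎

## A. Proofs for Section 3

### A.1. Proof of Theorem 1

Each factor of $K_t(\mu)$ is nonnegative by (2) and has conditional mean one by (1). Thus $K_t(\mu)$ is a nonnegative martingale starting at one, and Lemma 2 applies. ∎

### A.2. Proof of Lemma 1

The bets $\lambda_i=(\hat\mu_{i-1}-m)/c$ converge to $\lambda\ne0$. The $i$-th factor of $K_t(m)$ is $X_iu_i+(1-X_i)v_i$, where

$$u_i=1+\lambda_i(1-m)\ \to\ u=1+\lambda(1-m),\qquad v_i=1-\lambda_im\ \to\ v=1-\lambda m.$$

By (2) with $x=1$ and $x=0$, all of $u_i,v_i,u,v$ are positive. The AM–GM inequality, followed by convexity of $z\mapsto1/z$, gives

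$$K_t(m)^{-1/t}\ \le\ \frac1t\sum_{i=1}^t\frac1{X_iu_i+(1-X_i)v_i}\ \le\ \frac1t\sum_{i=1}^t\left(\frac{X_i}{u_i}+\frac{1-X_i}{v_i}\right)\ \longrightarrow\ \frac\mu u+\frac{1-\mu}v. \tag{4}$$

The limit holds because replacing $u_i,v_i$ by $u,v$ changes the $i$-th summand by $o(1)$, and $\hat\mu_t\to\mu$. Since $\mu=m+c\lambda$, the limit equals

$$\frac{1+\lambda(1-m-\mu)}{uv}=\frac{1+\lambda(1-2m)-\lambda^2c}{1+\lambda(1-2m)-\lambda^2m(1-m)}=\rho.$$

The denominator $uv$ is positive and $c>1/4\ge m(1-m)$, so $\rho<1$. For any $r\in(\rho,1)$, we conclude that $K_t(m)\ge r^{-t}$ for all large $t$. ∎

### A.3. Proof of Theorem 2

By Lemma 3, $\hat\mu_t\to\mu$ almost surely. On every such path, Lemma 1 gives $K_t(m)\to\infty$, so the capital reaches $1/\alpha$ at a finite time. ∎

## B. Proofs for Section 4

### B.1. Proof of Theorem 3

By (1) and (2), each $K_t^a(\mu_a)$ is a nonnegative $(\mathcal F_t)$-martingale starting at one. So is their average $E_t(\mu)$, and Lemma 2 applies. ∎

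### B.2. Proof of Theorem 4

By the hypothesis and Lemma 3, almost every path has an arm $a$ with $N_t(a)\to\infty$ and $\hat\mu_t(a)\to\mu_a\ne m_a$. The quantity $K_t^a(m_a)$ is the single-stream capital of that arm's first $N_t(a)$ outcomes, so it tends to infinity by Lemma 1. The other capitals are nonnegative. Hence $E_t(m)\ge K_t^a(m_a)/W\to\infty$, and the test rejects at a finite time. ∎

### B.3. Proof of Proposition 1

First consider one stream with $\hat\mu_t\to\mu$. Take $m\in[0,1]$, keep the notation of Appendix A.2, and let $\delta=1-1/(4c)$. By (2), $u_i,v_i,u,v\ge\delta$.

Replacing $u_i,v_i$ by $u,v$ therefore changes the $i$-th term of the last sum in (4) by at most $|\hat\mu_{i-1}-\mu|/(c\delta^2)$. For $i=1$ this is at most $1/(c\delta^2)$, and for $i\ge2$ it does not depend on $m$. After the replacement, the average is within $|\hat\mu_t-\mu|/\delta$ of $\rho$. So the convergence in (4) is uniform in $m$. Moreover, $uv\le1+|\lambda|\le1+1/c$, which gives

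$$1-\rho=\frac{\lambda^2\,(c-m(1-m))}{uv}\ \ge\ \kappa(\mu-m)^2,\qquad\text{where }\kappa=\frac{c-1/4}{c(c+1)}\in(0,1).$$

Now return to $W$ streams, and let $\eta=\inf_{m\in R}\max_a|m_a-\mu_a|\in(0,1]$. By Lemma 3 and the uniform convergence, almost surely there is a time after which

$$K_t^a(m_a)\ge(1-\kappa\eta^2/2)^{-N_t(a)}$$

for every arm $a$ and every $m_a\in[0,1]$ with $|m_a-\mu_a|\ge\eta$. Each $m\in R$ has such a coordinate. Therefore

$$\inf_{m\in R}E_t(m)\ \ge\ \frac1W\,(1-\kappa\eta^2/2)^{-\min_aN_t(a)}\ \longrightarrow\ \infty.\qquad∎$$
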